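\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\fam}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE \bf Which covariance models are valid\\[2mm] between least-cost and resistance distance?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\textbf{Summary}}
\begin{enumerate}
\item Distances across a landscape are measured by least-cost paths, by electrical resistance, or by one of several tunable compromises between the two. A covariance function of such a distance need not be positive-definite, and checking this has been regarded as a case-by-case matter.
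\item We determine all covariance functions of distance and environment that are valid on every landscape, for $p$-resistances with $1\leq p\leq 2$, for randomized shortest paths and for the free energy distance. The answer is the same for planar networks as for general ones.
\item For every $p<2$, and for the expected cost of randomized shortest paths, no valid model depends on distance at all, however large the nugget. The first statement extends to all smooth strictly convex laws of flow that penalise small currents infinitely more than Ohm's law does.
\item The free energy distance with inverse temperature $\theta$ is the exception. Its valid models are exactly the mixtures of exponentials whose rates are zero or at least $\theta$. We deduce a valid version of the model of Bradburd, Ralph and Coop, and realise it as a probability of identity by descent.
\end{enumerate}

\section{Background}

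To separate the effects of geography and ecology on genetic differentiation, \citet{Bradburd13} used the covariance
\begin{equation}\label{eq:BRC}
C(h,u)=\frac1{\alpha_0}\exp\left[-(\alpha_G h+\alpha_E|u|)^{\alpha_2}\right],
\end{equation}
where $h$ is a geographical distance, $u$ is a difference in environment, and the four parameters are positive. \citet{Guillot14} called it the BRC model and proved that, for Euclidean $h$, it is valid exactly when $\alpha_2\leq1$. They pointed out that ecologists often prefer a distance derived from the cost of movement. For such distances they saw no prospect of a general result and could only advise caution. The negative variances that may result are documented by \citet{Curriero06} and \citet{VerHoef18}.

The two classical choices are least-cost distance, for which a disperser takes the best route, and resistance distance, for which it follows a random walk \citep{McRae06}. Real organisms do neither, and this has led to families of distances that interpolate between the two. The main ones are the $p$-resistances \citep{Alamgir11}, the expected cost of randomized shortest paths \citep{Yen08}, and the free energy distance \citep{Kivimaki14}. Randomized shortest paths are now an established tool in movement ecology \citep{Panzacchi16,vanEtten17}. When the cost surface is itself estimated, the landscape changes at every step of the fit. One therefore needs models that are valid on every landscape.

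Existing results concern the two ends of the range. \citet{Anderes20} showed that completely monotone functions of resistance distance are always valid. They also showed that the exponential of least-cost distance fails, for some rates, as soon as two points are joined by three disjoint routes. Space-time models on networks are given by \citet{Tang20}, and models on trees by \citet{Alegria26}. Other authors obtain valid kernels by changing the distance \citep{Christensen22} or by building a covariance directly from random paths \citep{Guex19}. We know of no necessary and sufficient condition for a distance strictly between the two ends.

This paper gives such a condition for all three families. We first define the distances and show on an example what can go wrong. We then state the classification, apply it to the BRC model, and describe models that can be used safely. The proofs are in the Appendix.

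\section{Landscape distances and valid models}

\subsection{Definitions}

A \emph{network} is a finite connected graph with a cost $c_{xy}=c_{yx}>0$ on each edge.

\paragraph{Flow distances.}
A flow is an antisymmetric function $i_{xy}$ on the edges, and its source at $x$ is $\sum_y i_{xy}$. Let $\psi$ be an even convex function with $\psi(0)=0$ and $\psi(1)=1$. For a vector $\zeta$ on the vertices with sum zero, put
\begin{equation}\label{eq:flow}
\Phi(\zeta)=\min\Big\{\sum_{\{x,y\}}c_{xy}\,\psi(i_{xy}) : i \text{ has source }\zeta\Big\},
\qquad d(x,y)=\Phi(\delta_x-\delta_y).
\end{equation}
The law $\psi(t)=|t|^p$ gives the $p$-resistance. This is least-cost distance for $p=1$ and resistance distance for $p=2$. We call $\psi$ \emph{subquadratic} if it is strictly convex, of class $C^2$ on $(0,\infty)$, and
$$
\psi(t)/t^2\to\infty\qquad\text{as }t\to0 .
$$
Examples are $|t|^p$ for $1<p<2$, and the mixed penalties $(1-\beta)|t|+\beta t^2$, $0<\beta<1$, of the kind used by \citet{Li11}.

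\paragraph{Randomized shortest paths.}
Consider the random walk that leaves $x$ along an edge with probability proportional to its affinity $w_{xy}=1/c_{xy}$. Let $T_y$ be the cost it accumulates until it first reaches $y$. For $\theta>0$ put
$$
H_{xy}=\mathbb{E}_x\big[e^{-\theta T_y}\big],\qquad \rho_\theta(x,y)=\sqrt{H_{xy}H_{yx}} .
$$
The \emph{free energy distance} and the \emph{expected cost distance} are, respectively,
\begin{equation}\label{eq:rsp}
d(x,y)=-\frac1\theta\log\rho_\theta(x,y)
\qquad\text{and}\qquad
d(x,y)=-\frac{\partial}{\partial\theta}\log\rho_\theta(x,y).
\end{equation}
Both tend to least-cost distance as $\theta\to\infty$ and to a multiple of resistance distance as $\theta\to0$ \citep{Kivimaki14}. Our results remain true if arbitrary symmetric positive affinities are allowed. We use the word distance without assuming the triangle inequality.

\paragraph{Models.}
Each site $x$ carries a vector $e_x\in\real^k$ of environmental variables. A \emph{model} consists of a variance $\sigma^2$ and a continuous function $C:(0,\infty)\times\real^k\to\real$ with $C(h,u)=C(h,-u)$. It is \emph{valid} on a set of sites with distance $d$ if the matrix
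\begin{equation}\label{eq:matrix}
\Sigma_{xx}=\sigma^2,\qquad \Sigma_{xy}=C\big(d(x,y),e_x-e_y\big)\quad(x\neq y)
\end{equation}
is positive semi-definite for all choices of the $e_x$. The variance may exceed the limit of $C$ at the origin, so a nugget of any size is allowed.

\subsection{A worked example: two patches joined by many corridors}\label{sec:example}

Take two patches $v_1,v_2$ and $N$ stepping stones, each joined to both patches by edges of cost 1. This is the planar graph $K_{2,N}$. With $z=e^{-\theta}$, and for distinct stepping stones $x,x'$, a calculation given in the Appendix yields
\begin{equation}\label{eq:example}
\begin{gathered}
\rho_\theta(v_1,v_2)=q=\frac{z^2}{2-z^2},\qquad
\rho_\theta(x,x')=\varepsilon=\frac{z^2}{z^2+N(1-z^2)},\\
\rho_\theta(x,v_1)^2=\rho_\theta(x,v_2)^2=\varepsilon\,\frac{1+q}2 .
\end{gathered}
\end{equation}
Let $d$ be the free energy distance. The exponential model $e^{-\lambda d}$ equals $\rho_\theta^{\,r}$ with $r=\lambda/\theta$. If we predict the average of the two patches from the stepping stones, the simple kriging variance is
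\begin{equation}\label{eq:kriging}
\frac{1+q^r}2-\Big(\frac{1+q}2\Big)^{r}\Big(1+\frac{\varepsilon^{-r}-1}N\Big)^{-1}.
\end{equation}
For $z^2=1/5$, $r=1/2$ and $N=420$ this is $2/3-7\sqrt5/23\approx-0.014$.

The failure is general. If $0<r<1$, then $\varepsilon^{-r}/N\to0$ as $N\to\infty$, and the limit of \eqref{eq:kriging} is negative because $t^r$ is strictly concave. So every rate $0<\lambda<\theta$ is invalid on some planar network.

\section{Validity of covariance models for landscape distances}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $d$ be one of the distances in Table~\ref{tab:main} and let $\Lambda$ be the corresponding set of rates. For a model $(\sigma^2,C)$ the following are equivalent.
\begin{enumerate}
\item[(i)] The model is valid on every planar network.
\item[(ii)] The model is valid on every network.
\item[(iii)] There is a positive measure $\mu$ on $\Lambda\times\real^k$, of total mass at most $\sigma^2$, such that
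\begin{equation}\label{eq:rep}
C(h,u)=\int e^{-\lambda h}\cos(\omega\cdot u)\,\mu(d\lambda,d\omega).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline\hline
Distance & Rates $\Lambda$ & BRC model valid for\\
\hline
Resistance & $[0,\infty)$ & $\alpha_2\leq1$\\[1mm]
Free energy, $\theta>0$ & $\{0\}\cup[\theta,\infty)$ & $\alpha_2=1$, $\alpha_G\geq\theta$\\[1mm]
Expected cost, $\theta>0$ & $\{0\}$ & no parameters\\[1mm]
$p$-resistance, $1<p<2$ & $\{0\}$ & no parameters\\[1mm]
Any subquadratic flow distance & $\{0\}$ & no parameters\\[1mm]
$\beta\times$ least-cost $+\,(1-\beta)\times$ resistance, $0<\beta\leq1$ & $\{0\}$ & no parameters\\
\hline
\end{tabular}
\caption{Admissible decay rates, and the exact range in which the BRC model is valid on every landscape.}\label{tab:main}
\end{table}

When $\Lambda=\{0\}$, the covariance between distinct sites cannot depend on their distance. It is then impossible to model isolation by distance in a way that is valid on all landscapes.

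The implication (iii)$\Rightarrow$(ii) rests on known results. For resistance it is that of \citet{Anderes20}. For the free energy distance it comes from a theorem on entrywise powers of inverse $M$-matrices \citep{Chen07,Dellacherie09}. The converse implications are the contribution of this paper, and they use the next two theorems.

\subsection{Reduction to the exponential model}

Let $\fam$ be a nonempty family of nonempty finite sets $X$, each with a symmetric function $d$ that is zero on the diagonal and positive elsewhere. We say that $\fam$ \emph{allows dead ends} if, for every $(X,d)\in\fam$, $x\in X$ and $L>0$, we remain in $\fam$ on adding a point $x'$ with
$$
d(x',y)=L+d(x,y)\qquad(y\in X).
$$
Let $\Lambda(\fam)$ be the closed set of $\lambda\geq0$ for which $[e^{-\lambda d(x,y)}]$ is positive semi-definite on every member of $\fam$.

\begin{theorem}\label{thm:reduction}
If $\fam$ allows dead ends, a model is valid on every member of $\fam$ if and only if it has the form \eqref{eq:rep}, with $\mu$ a positive measure on $\Lambda(\fam)\times\real^k$ of mass at most $\sigma^2$.
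\end{theorem}

Thus an invalid rate cannot be compensated by mixing it with valid rates, by adding a nugget, or by coupling it with the environment. The proof averages over many branches, as is done for radial functions on trees of infinite degree \citep[see][]{Haagerup15}.

\subsection{Flow distances}

Recall that $d$ is of \emph{negative type} if $\sum_{x,y}a_xa_y\,d(x,y)\leq0$ whenever $\sum_x a_x=0$. This is equivalent to $e^{-\lambda d}$ being positive semi-definite for all $\lambda>0$ \citep{Schoenberg38}. A flow distance allows dead ends and is multiplied by a constant when all costs are. By Theorem~\ref{thm:reduction} there are only two possibilities. Either the distance is always of negative type and all rates are admissible, or no positive rate is.

\begin{theorem}\label{thm:flow}
For every subquadratic $\psi$ there is a planar network on which the flow distance is not of negative type.
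\end{theorem}

In particular this holds for $p$-resistances with $p$ arbitrarily close to 2. The proof shows that negative type forces small currents around a triangle to obey the superposition principle, and that superposition forces Ohm's law.

The counterexample can be placed on a square raster with edge costs. Indeed, every planar graph is a minor of a square grid. Contraction and deletion of an edge are the limits in which its cost tends to $0$ and to $\infty$, and the failure of negative type is an open condition.

\subsection{The BRC model}

\begin{corollary}\label{cor:BRC}
Let $k=1$ and $\sigma^2\geq1/\alpha_0$. The model \eqref{eq:BRC} is valid on every planar network exactly for the parameters in the last column of Table~\ref{tab:main}.
\end{corollary}

\begin{proof}
By \eqref{eq:rep}, $C(h,0)$ must be the Laplace transform of a measure on $\Lambda$, and that measure is unique. For $\alpha_2>1$ there is no such measure, since $C(h,0)$ is not convex near 0. For $\alpha_2=1$ it is a point mass at $\alpha_G$. For $\alpha_2<1$ it is a multiple of a one-sided stable law, whose support is $[0,\infty)$. Conversely, for $\alpha_2\leq1$ the model is a mixture of the functions $e^{-t\alpha_Gh}e^{-t\alpha_E|u|}$, with $t=1$ when $\alpha_2=1$, and $e^{-t\alpha_E|u|}$ is a mixture of cosines.
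\end{proof}

So the range $\alpha_2<1$, which is safe for Euclidean and resistance distances, is lost for every other distance in the table.

\section{Alternative models for applications in evolutionary biology}

\subsection{A tempered BRC model}

For the free energy distance, the BRC model can be repaired by one extra factor. Let $0<\alpha_2<1$ and $\tau\geq0$, and put
\begin{equation}\label{eq:tempered}
C(h,u)=\frac1{\alpha_0}\exp\left[-\tau h-(\alpha_Gh+\alpha_E|u|)^{\alpha_2}\right].
\end{equation}
The rates of this model fill $[\tau,\infty)$. By Theorem~\ref{thm:main}, it is valid on every network if and only if $\tau\geq\theta$. With $\tau=\theta$, the parameter $\theta$, the costs and the BRC parameters can all be estimated jointly without leaving the set of valid models.

Some restriction of this kind cannot be avoided. By \eqref{eq:rep}, every model that is valid on all networks satisfies
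$$
0\leq C(h,0)-C(\infty,0)\leq\sigma^2e^{-\theta h}.
$$
Now $1/\theta$ is the scale of the extra cost that a disperser accepts when choosing between routes. The range of spatial correlation cannot exceed this scale.

\subsection{Identity by descent}

Positive-definiteness guarantees a Gaussian field, but allele frequencies are bounded and allelic states are discrete. For the models above this imposes no further restriction.

\begin{theorem}\label{thm:ibd}
Let $d$ be the free energy distance on a network, let $e_x\in\real$, and let
$$
C(h,u)=\int e^{-\lambda h-\nu|u|}\,\pi(d\lambda,d\nu),
$$
where $\pi$ is a positive measure of mass at most 1 on $(\{0\}\cup[\theta,\infty))\times[0,\infty)$. Then there is a random partition of the vertices in which distinct $x,y$ share a block with probability $C(d(x,y),e_x-e_y)$.
\end{theorem}

The blocks can be read as families with a common ancestor. If the blocks receive independent values from any non-degenerate law with finite variance, the resulting field has that marginal law and has correlation $C$. The theorem covers \eqref{eq:tempered} with $\alpha_0=1$ and $\tau\geq\theta$. It also covers every purely geographical model of unit variance that is valid on all networks.

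\section{Conclusion}

The three ways of interpolating between least-cost and resistance distance behave very differently as arguments of a covariance function. Flow distances lose all their models as soon as $p$ drops below 2. The expected cost distance has none for any $\theta>0$. The free energy distance loses them gradually, from the longest range down, as $\theta$ increases. Among these families it is therefore the one to use in covariance-based inference.

Two limits should be kept in mind. First, Theorem~\ref{thm:main} concerns validity on all landscapes, and a particular landscape with a fixed sample may admit further models. Second, we have not treated $p$-resistances with $p>2$, which lie beyond resistance distance. Theorem~\ref{thm:reduction} reduces that case to the question of negative type, but our proof of Theorem~\ref{thm:flow} does not apply to it.

\appendix
\section{Appendix: proofs}

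We use two known facts.
\begin{description}
\item[(A)] Let $C$ be bounded and continuous on $(0,\infty)\times\real^k$. Suppose that
$$
\sum_{j,l}b_j\overline{b_l}\,C(L_j+L_l,e_j-e_l)\geq0
$$
for all finite families $b_j\in\mathbb{C}$, $L_j>0$, $e_j\in\real^k$. Then $C(h,u)=\int e^{-\lambda h+i\omega\cdot u}\,d\mu$ for a finite positive measure $\mu$ on $[0,\infty)\times\real^k$. This is the joint form of the Bernstein--Widder and Bochner theorems \citep[see][Chapter~4]{Berg84}. It is the spectral theorem for the shifts in $L$ and in $e$, which act on the associated Hilbert space as a semigroup of symmetric contractions and a commuting unitary group.
\item[(B)] A \emph{Stieltjes matrix} is a symmetric positive definite matrix whose off-diagonal entries are nonpositive. The class of inverses of Stieltjes matrices is closed under taking principal submatrices and under $G\mapsto DGD$ for positive diagonal $D$. It is also closed under entrywise powers $G_{xy}\mapsto G_{xy}^{\,r}$ with real $r\geq1$ \citep{Chen07,Dellacherie09}.
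\end{description}

\subsection{Proof of Theorem~\ref{thm:reduction}}

For $\lambda\in\Lambda(\fam)$, the matrix $[e^{-\lambda d(x,y)}\cos(\omega\cdot(e_x-e_y))]$ is positive semi-definite by the Schur product theorem. Integrating against $\mu$ and adding $\sigma^2$ minus the mass of $\mu$ to the diagonal gives \eqref{eq:matrix}. This proves sufficiency.

Now suppose that the model is valid. A point and a dead end of length $h$ show that $|C(h,u)|\leq\sigma^2$. Fix $(X,d)\in\fam$, real weights $a_x$, and a finite family $(b_j,L_j,e_j)$. For each $x$ and $j$, attach $N$ dead ends of length $L_j$ at $x$. Give each of them the environment $e_j$ and the weight $a_xb_j/N$, and give the original points weight zero. Two distinct new points with labels $(x,j)$ and $(y,l)$ are at distance $L_j+d(x,y)+L_l$, even if their labels are equal. The diagonal contributes $O(1/N)$ to the quadratic form of \eqref{eq:matrix}. Letting $N\to\infty$ gives
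\begin{equation}\label{eq:average}
\sum_{x,y}\sum_{j,l}a_xa_y\,b_j\overline{b_l}\;C\big(L_j+d(x,y)+L_l,\;e_j-e_l\big)\geq0 .
\end{equation}
Take first $a$ supported on one point. Then \textbf{(A)} applies, and taking real parts gives \eqref{eq:rep} with $\mu$ on $[0,\infty)\times\real^k$. Its mass is $\lim_{h\to0}C(h,0)\leq\sigma^2$.

Let $\bar\mu$ be the marginal of $\mu$ in $\lambda$. With all $e_j=0$, Equation~\eqref{eq:average} becomes
$$
\int\Big|\sum_jb_je^{-\lambda L_j}\Big|^2\,\Big(\sum_{x,y}a_xa_ye^{-\lambda d(x,y)}\Big)\,\bar\mu(d\lambda)\geq0 .
$$
By the Stone--Weierstrass theorem, the sums $\sum_jb_je^{-\lambda L_j}$ are uniformly dense in the continuous functions on $[0,\infty)$ that vanish at infinity. The second factor is bounded and continuous, so it is nonnegative on the support of $\bar\mu$. Since $(X,d)$ and $a$ were arbitrary, this support lies in $\Lambda(\fam)$.\qed

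\subsection{Proof of Theorem~\ref{thm:flow}}

Let $\psi$ be subquadratic, and suppose that its flow distance is of negative type on every planar network. We first extend this property from single vertices to sources that are split between two vertices.

\begin{lemma}\label{lem:split}
Consider a network with four vertices, and probability vectors $\mu_1,\dots,\mu_n$ on them, each supported on at most two vertices. Then
$$
\sum_{j,l}a_ja_l\,\Phi(\mu_j-\mu_l)\leq0\qquad\text{whenever }\sum_ja_j=0 .
$$
\end{lemma}

\begin{proof}
The function $\Phi$ is finite and convex, hence continuous. So we may assume that $\mu_j=s_j\delta_{u_j}+(1-s_j)\delta_{v_j}$ with $u_j\neq v_j$ and $0<s_j<1$. For a large integer $N$ put
$$
R_N=\inf_{0<t\leq1/N}\frac{\psi(t)}{t^2},\qquad L=\frac N{\sqrt{\min(R_N,N)}} .
$$
Since $R_N\to\infty$, we have
\begin{equation}\label{eq:scales}
L\to\infty,\qquad L/N\to0,\qquad LN\psi(\eta/N)\geq\eta^2R_NL/N\to\infty\quad(0<\eta\leq1).
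\end{equation}
For each $j$, add $N$ new vertices of type $j$. Join each of them to $u_j$ at cost $L/\psi'(s_j)$ and to $v_j$ at cost $L/\psi'(1-s_j)$. The enlarged network is planar, because $K_4$ is planar and we have only added paths parallel to its edges.

Suppose that a unit current leaves a new vertex of type $j$, with the part $t$ going to $u_j$. The cost on its two edges is $Lf_j(t)$, where
$$
f_j(t)=\frac{\psi(t)}{\psi'(s_j)}+\frac{\psi(1-t)}{\psi'(1-s_j)} .
$$
This function is strictly convex and has its minimum $f_j^*$ at $t=s_j$. We claim that, for distinct new vertices $x,y$ of types $j,l$, possibly with $j=l$,
\begin{equation}\label{eq:probe}
d(x,y)=L(f_j^*+f_l^*)+\Phi(\mu_j-\mu_l)+o(1)\qquad(N\to\infty).
\end{equation}
For the upper bound, split the current optimally at $x$ and at $y$, and use only the original network in between.

For the lower bound, take an optimal flow. By the upper bound, its cost exceeds $L(f_j^*+f_l^*)$ by a bounded amount. Since $L\to\infty$, the splits at $x$ and $y$ tend to $s_j$ and $s_l$. Let $I_m$ be the total current from $u_m$ to $v_m$ through the new vertices of type $m$ other than $x$ and $y$. There are at most $N$ such vertices. By convexity, their edges cost at least a fixed positive multiple of $LN\psi(I_m/N)$. Hence $I_m\to0$ by \eqref{eq:scales}. The restriction of the flow to the original network therefore has a source tending to $\mu_j-\mu_l$, and its cost is at least $\Phi(\mu_j-\mu_l)-o(1)$. This proves \eqref{eq:probe}. The error term depends only on the two types, by symmetry.

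Give each new vertex of type $j$ the weight $a_j/N$. Since $\sum_j a_j=0$, the terms $L(f_j^*+f_l^*)$ cancel except for the missing diagonal. Negative type thus gives
$$
0\geq\sum_{j,l}a_ja_l\,\Phi(\mu_j-\mu_l)-\frac{2L}N\sum_ja_j^2f_j^*+o(1),
$$
and $L/N\to0$.
\end{proof}

\paragraph{A triangle with one vertex doubled.}
Consider the cycle $A,B,T_0,T_1$. Give the edges $AB$, $BT_0$ and $T_1A$ cost 1, and give $T_0T_1$ a small cost $r$. Write $\Phi_r$ for the function in \eqref{eq:flow}. A flow with source $\zeta$ is determined by its current $t$ from $T_0$ to $T_1$. The cost $F(t)$ on the other three edges is strictly convex and tends to infinity with $|t|$. Let $J(\zeta)$ be its minimiser. The minimum of $F$ is the cost $\Phi_0(\bar\zeta)$ in the unit triangle $ABT$, where $\bar\zeta$ is obtained by merging $T_0$ and $T_1$ into $T$. The minimiser of $F+r\psi$ tends to $J(\zeta)$ as $r\to0$, so
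\begin{equation}\label{eq:expansion}
\Phi_r(\zeta)=\Phi_0(\bar\zeta)+r\,\psi\big(J(\zeta)\big)+o(r).
\end{equation}

Fix $0<m\leq1/4$ and put $s=1-m$. When a current $m$ passes between two vertices of the unit triangle, a part $\kappa$ goes through the third vertex, where $\kappa$ minimises $\psi(m-\kappa)+2\psi(\kappa)$. Note that $0\leq\kappa\leq m/2$. Let $S(t)=(1-t)\delta_{T_0}+t\delta_{T_1}$, and for $j\in\{0,1\}$ define the probability vectors
\begin{align*}
P_j&=m\delta_B+s\delta_{T_j},& P'_j&=S(\kappa+js),\\
Q_j&=m\delta_A+s\delta_{T_j},& Q'_j&=S(m-\kappa+js).
\end{align*}
The current $J$ is the current arriving at $T_0$ from $B$ in the optimal flow of the triangle, plus the source at $T_0$. For the differences $P_j-S(t)$, $Q_j-S(t)$ and $P_j-Q_l$, the current arriving from $B$ is $m-\kappa$, $\kappa$ and $\kappa$, respectively. It is zero when $\bar\zeta=0$. Therefore
\begin{align*}
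J\big(P_j-S(t)\big)&=t-\kappa-js,& J(P_j-Q_l)&=\kappa+(l-j)s,\\
J\big(Q_j-S(t)\big)&=t-(m-\kappa)-js,& J\big(S(t)-S(t')\big)&=t'-t,
\end{align*}
and $J(P_j-P_l)=J(Q_j-Q_l)=(l-j)s$. For $U,V\in\{P,P',Q,Q'\}$ we thus have
$$
J(U_j-V_l)=h_{UV}+(l-j)s,
$$
where $h_{VU}=-h_{UV}$ and
\begin{equation}\label{eq:shifts}
h_{PP'}=h_{QQ'}=0,\qquad h_{PQ'}=h_{P'Q}=h_{P'Q'}=m-2\kappa,\qquad h_{PQ}=\kappa .
\end{equation}

\paragraph{Superposition.}
Let $\eta=\pm1$. Give $U_j$ the weight $(-1)^j\epsilon_U$, where
$$
(\epsilon_P,\epsilon_{P'},\epsilon_Q,\epsilon_{Q'})=(1,-1,\eta,-\eta),
$$
and apply Lemma~\ref{lem:split} to these eight vectors. The vectors $U_0$ and $U_1$ coincide after merging and carry opposite weights, so the terms $\Phi_0$ in \eqref{eq:expansion} cancel exactly. Divide by $r$ and let $r\to0$. In terms of the even function
$$
g(h)=\psi(s+h)+\psi(s-h)-2\psi(h),
$$
and using \eqref{eq:shifts}, we obtain
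$$
0\geq-\sum_{U,V}\epsilon_U\epsilon_V\,g(h_{UV})=2\eta\,\big[g(m-2\kappa)-g(\kappa)\big].
$$
Both signs of $\eta$ are allowed, so $g(\kappa)=g(m-2\kappa)$.

Let $K$ be the maximum of $\psi''$ on $[1/2,1]$. For $0<h\leq m$,
$$
g'(h)\leq2Kh-2\psi'(h)\leq2h\big(K-\psi(h)/h^2\big).
$$
So $g$ is strictly decreasing on $[0,m]$ when $m$ is small. Both $\kappa$ and $m-2\kappa$ lie in this interval, and hence $\kappa=m/3$. This is the value given by Ohm's law.

The first-order condition for $\kappa$ now reads $\psi'(2m/3)=2\psi'(m/3)$ for all small $m>0$. Integration gives $\psi(2t)=4\psi(t)$ for all small $t$. Then $\psi(t)/t^2$ is constant along a sequence $t=2^{-n}t_0$, which contradicts the assumption that $\psi$ is subquadratic.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The implication (ii)$\Rightarrow$(i) is trivial. As in the proof of Theorem~\ref{thm:reduction}, (iii)$\Rightarrow$(ii) follows once $[e^{-\lambda d}]$ is known to be positive semi-definite for $\lambda\in\Lambda$. This is clear for $\lambda=0$. We check the other rates, and prove (i)$\Rightarrow$(iii), for each distance in turn.

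\paragraph{Flow distances and their averages.}
A pendant edge of cost $L$ creates a dead end of length $L$ and preserves planarity. So Theorem~\ref{thm:reduction} applies to the family $\fam$ of planar networks. By scaling, $\Lambda(\fam)$ is $[0,\infty)$ if the distance is of negative type on all of them, and is $\{0\}$ otherwise.

Resistance distance is a squared Euclidean distance on every network \citep{Anderes20}, so all rates are admissible. Subquadratic laws are covered by Theorem~\ref{thm:flow}. For the last row of the table, use $K_{2,N}$ with unit costs, with weight 1 on each patch and $-2/N$ on each stepping stone. For the pairs $(v_1,v_2)$, $(v_1,x)$ and $(x,x')$, the least-cost distances are $2,1,2$ and the resistances are $2/N$, $(N+1)/(2N)$, $1$. Hence
$$
\sum_{x,y}a_xa_y\,d(x,y)=\beta\Big(4-\frac8N\Big)-(1-\beta)\frac4N,
$$
which is positive for large $N$.

\paragraph{Free energy distance.}
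Define a matrix $M$ by $M_{xx}=\sum_yw_{xy}$ and $M_{xy}=-w_{xy}e^{-\theta c_{xy}}$ on edges, with zeros elsewhere. It is a Stieltjes matrix, and $G=M^{-1}$ has positive entries. Both $x\mapsto H_{xy}$ and $x\mapsto G_{xy}/G_{yy}$ equal 1 at $y$ and are annihilated by the rows of $M$ other than row $y$. They therefore coincide, and
\begin{equation}\label{eq:green}
e^{-\theta d(x,y)}=\rho_\theta(x,y)=\frac{G_{xy}}{\sqrt{G_{xx}G_{yy}}} .
\end{equation}
This is the same normalisation as in the logarithmic forest distances of \citet{Chebotarev11}. By \textbf{(B)}, $[e^{-\lambda d}]$ is the inverse of a Stieltjes matrix for every $\lambda\geq\theta$. In particular it is positive definite.

For the converse, consider all matrices $M=\Delta+\mathrm{diag}(k_x)$. Here $\Delta$ is the Laplacian of a connected planar graph with positive conductances $b_{xy}$, and the $k_x\geq0$ are not all zero. Let $\fam$ be the family of distances that these matrices define through \eqref{eq:green}. It contains the free energy distance of every planar network.

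\emph{The family $\fam$ allows dead ends.} Attach a leaf $x'$ to $x$, with conductance $b$ and $k_{x'}=0$. The old entries of $G$ are unchanged, while $G_{x'y}=G_{xy}$ and $G_{x'x'}=G_{xx}+1/b$. This is a dead end of length $(2\theta)^{-1}\log(1+1/(bG_{xx}))$, which takes every positive value as $b$ varies.

\emph{A model satisfying (i) is valid on $\fam$.} Given $M$ as above and $t>0$, give the edge $xy$ the cost $t/b_{xy}$. Attach $\lfloor k_x/(t\gamma)\rfloor$ leaves of cost 1 to each vertex $x$, where $\gamma=1-e^{-2\theta}$. This is a planar network. Eliminating a leaf from its matrix by a Schur complement leaves a contribution $\gamma$ to the diagonal entry at $x$. So the Schur complement on the original vertices, multiplied by $t$, tends to $M$ as $t\to0$. The free energy distances between these vertices converge to the given member of $\fam$, and $C$ is continuous.

By Theorem~\ref{thm:reduction}, it remains to show that $\Lambda(\fam)$ contains no point of $(0,\theta)$. Section~\ref{sec:example} shows this, once \eqref{eq:example} is verified. For $K_{2,N}$, eliminating the stepping stones leaves a $2\times2$ matrix. It has eigenvalue $N(1-z^2)$ on $(1,1)$ and eigenvalue $N$ on $(1,-1)$. Hence $G_{v_1v_2}/G_{v_1v_1}=z^2/(2-z^2)$. Moreover, with
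$$
\bar G=\frac{G_{v_1v_1}+G_{v_1v_2}}2=\frac1{2N(1-z^2)},
$$
we have $G_{xv_1}=G_{xv_2}=z\bar G$, $G_{xx'}=z^2\bar G$ and $G_{xx}=z^2\bar G+\frac12$. These give \eqref{eq:example}.

\paragraph{Expected cost distance.}
Fix $s,t>0$ and finite sets of sites $X,Y$. We show that the following pattern is a limit of expected cost distances on planar networks:
\begin{equation}\label{eq:pattern}
d=s\ \text{ between distinct points of }X,\qquad d=t\ \text{ between all other distinct points.}
\end{equation}
Take two further vertices $v_1,v_2$. Join each point of $X$ to $v_1$ at cost $s/2$. Join each point of $X\cup Y$ to $v_2$ at cost $t/2$. Attach $K$ leaves to $v_1$ and $K^2$ leaves to $v_2$, all of cost $c$.

Put $\gamma(\theta)=(1-e^{-2\theta c})/c$. The Schur complement of $M$ on $\{v_1,v_2\}$ is $\gamma\,\mathrm{diag}(K,K^2)$ plus a matrix that does not depend on $K$. So, as $K\to\infty$,
$$
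G_{v_1v_1}\sim\frac1{\gamma K},\qquad G_{v_2v_2}\sim\frac1{\gamma K^2},\qquad G_{v_1v_2}=O(K^{-3}).
$$
For sites $x,y$,
$$
G_{xy}=\frac{\mathbf 1_{x=y}}{M_{xx}}+\sum_{j,l=1}^2\frac{M_{xv_j}\,G_{v_jv_l}\,M_{v_ly}}{M_{xx}M_{yy}},
$$
and $M_{xx}$ does not depend on $\theta$. For distinct $x,y$ it follows that, for every $\theta>0$,
$$
\log\rho_\theta(x,y)+n\log K\;\longrightarrow\;\text{const}-\theta\ell-\log\gamma(\theta).
$$
Here $(n,\ell)=(1,s)$ if $x,y\in X$, and $(n,\ell)=(2,t)$ otherwise. The left side is convex in $\theta$, because logarithms of Laplace transforms are convex. So the derivatives converge too, and
$$
d(x,y)\longrightarrow\ell+\frac{2c}{e^{2\theta c}-1}.
$$
Letting $c\to\infty$ gives \eqref{eq:pattern}. A model satisfying (i) is therefore valid on this pattern.

Take a finite family $(b_j,e_j)$ with real $b_j$. For each $j$, put in $X$ a group of $N$ sites with environment $e_j$ and weight $b_j/N$. Put the same groups in $Y$, with opposite weights. As $N\to\infty$, validity gives
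$$
\sum_{j,l}b_jb_l\,\big[C(s,e_j-e_l)-C(t,e_j-e_l)\big]\geq0 .
$$
Exchanging $s$ and $t$ shows that this quadratic form vanishes identically. Hence $C(h,u)$ does not depend on $h$. Using the sites of $X$ alone shows that $C(s,\cdot)$ is positive-definite and that $C(s,0)\leq\sigma^2$. Bochner's theorem gives (iii) with $\Lambda=\{0\}$.\qed

\subsection{Proof of Theorem~\ref{thm:ibd}}

Call a matrix \emph{realisable} if its $(x,y)$ entry is the probability that $x$ and $y$ share a block of some random partition. Mixtures of realisable matrices are realisable. So are entrywise products, by taking the common refinement of independent partitions. The identity matrix and the matrix of ones are realisable. So is $[e^{-\nu|e_x-e_y|}]$, by cutting the line at the points of a Poisson process of rate $\nu$.

By \eqref{eq:green} and \textbf{(B)}, it is enough to prove the following: a matrix $R$ with unit diagonal whose inverse $Q$ is a Stieltjes matrix is realisable. We argue by induction on the size. The construction is sequential, like that of \citet{Qaqish03} for binary variables, with the order chosen so that all coefficients are probabilities.

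Since $Q$ is positive definite, the sum of all its entries is positive. So some row $x$ has a positive sum. The numbers $p_y=-Q_{xy}/Q_{xx}$, $y\neq x$, are then nonnegative and have sum less than 1. From $QR=I$ we get
$$
R_{xz}=\sum_{y\neq x}p_yR_{yz}\qquad(z\neq x).
$$
By \textbf{(B)} and induction, the submatrix of $R$ without $x$ is realised by a random partition. Independently of it, put $x$ in the block of $y$ with probability $p_y$, and in a new block with the remaining probability. Then $x$ and $z$ share a block with probability $R_{xz}$.\qed

\end{document}
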